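# The Best Topology for Distributed Mirror Descent Under Adversarial Symmetric Gossip Mixes in $m^{2/3+o(1)}$ Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how far the network constant of fixed step-size distributed mirror descent can be reduced by choosing the topology. The $m$ agents use only the links of a fixed graph, with symmetric link weights in $[c,1/2]$. An adversary schedules the links, and must use each one in every window of $\kappa$ steps. We construct a graph of maximum degree three on which the variance halves within $O(m^{2/3}/c)$ windows, for every $\kappa$. We also prove that, once $\kappa$ exceeds a constant times $m^3\ln m$, every graph admits a schedule with a time constant of $\Omega((m/\ln m)^{2/3})$ windows. In that regime the complete graph needs $\Omega(m)$ windows and bounded-degree expanders need $\Omega(m/\ln m)$, so both are polynomially suboptimal for fixed $c$. For a common constraint set and step-size, these bounds carry over to the disagreement of the algorithm, up to a logarithm.**

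***Index Terms*— Distributed convex optimization, mirror descent, time-varying network, lower bound, topology design**

## I. Introduction

Many distributed optimization methods alternate a local descent step with an averaging step. With a fixed step-size, their accuracy is limited by the speed of averaging. A designer can often decide which links exist, while congestion and asynchrony decide when the links are used. It is then natural to ask for the topology that performs best under its worst schedule.

Wang, Zhou and Hong [1] studied stochastic mirror descent over a time-varying network. We consider their problem with a common constraint set:

$$\min\ F(x)=\sum_{i=1}^m f_i(x)\qquad \text{s.t. } x\in X. \tag{1}$$

Their connectivity assumption is unusually strong: *every pair* of agents communicates directly in every window of $\kappa$ steps. Their analysis uses a contraction factor $1-c/(4m^2)$ per window, where $c$ bounds the positive weights from below. We ask how far $m^2$ can be lowered, uniformly in $\kappa$, and whether linking all pairs is the best way to lower it.

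The closest earlier result is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [2]. They proved a time constant of $O(m^2/c)$ windows for all connected networks, and showed that a ring attains it. Deterministic gossip sequences were studied in [3], and the total motion of averaging systems in [4]. Recent optimization analyses such as [5] take the contraction per window as a given parameter. Expanders are excellent topologies for random schedules [6], and also when each link gossips exactly once per window, by the detectability lemma [7]. These two results do not cover an adversary who may repeat links.

Let $\tau(\mathcal G)$ be the worst-case time constant, in windows, when only links of $\mathcal G$ may be used and the link weights are symmetric and in $[c,1/2]$. Our contributions are the following.

- For every connected graph of diameter $\delta$, and $\kappa\ge C_0m^3\ln m$, we prove $\tau=\Omega(\max\{m/\delta,\ \delta^2/\ln^2m\})$. A small diameter therefore helps the adversary.
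- For a cubic expander whose edges are replaced by paths of length $\Theta(\ell)$, we prove $\tau=O((\ell^2+\min\{m/\ell,\kappa/\ell^2\})/c)$ for every $\kappa$. Thus the optimal exponent of $m$, for fixed $c$ and long windows, is $2/3$. To our knowledge, neither an $o(m)$ bound valid for all $\kappa$ nor a polynomial lower bound valid for all topologies has been published.
- We transfer both bounds to the disagreement of mirror descent. We do the same for its objective error when the Bregman divergence is convex in its second argument.

Section II fixes the model. Section III proves the bounds and applies them to the algorithm, and Section IV lists what remains open.

## II. Preliminaries and Assumptions

Throughout, $C$ is a positive absolute constant that may change between occurrences, and $\|\cdot\|$ is the Euclidean or spectral norm.

### A. Graph Theory

Let $\mathcal G$ be a connected simple graph on $m\ge2$ agents, and let $0<c\le1/2$.

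*Assumption 2.1:* The matrices $W(k)=[w_{ij}^k]$ satisfy:

(a) $W(k)$ is symmetric and stochastic, and $w_{ii}^k\ge c$.

(b) For $i\ne j$, either $w_{ij}^k=0$, or $\{i,j\}$ is an edge of $\mathcal G$ and $c\le w_{ij}^k\le1/2$. In the second case the edge is *active* at step $k$.

(c) Each edge of $\mathcal G$ is active at least once in any $\kappa$ consecutive steps.

A *gossip step* replaces the two values on each edge of a matching by their mean. It satisfies (a) and (b) for every $c\le 1/2$. When $\mathcal G$ is complete, Assumption 2.1 implies the network assumption of [1].

Put $\Pi=\mathbf 1\mathbf 1^\top/m$ and $V(x)=\|x-\Pi x\|^2=\frac1m\sum_{i<j}(x_i-x_j)^2$.

*Definition 2.1:* Given $c$ and $\kappa$, $\tau(\mathcal G)$ is the least $\tau\ge1$ such that
$$V(\Phi x)\le(1-1/\tau)V(x)$$
for all $x\in\mathbb R^m$ and all products $\Phi$ of $\kappa$ consecutive matrices allowed by Assumption 2.1.

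*Lemma 2.1 ([2, Lemma 5]):* Let $\Phi$ be a product of doubly stochastic $n\times n$ matrices with positive diagonals and with positive entries at least $c$. If the union of their graphs is strongly connected, then $V(\Phi x)\le(1-c/(2n^2))V(x)$.

We also use the existence of cubic expanders. For every even $N\ge4$ there is a connected 3-regular graph $\Gamma$ on $N$ vertices, of diameter $O(\ln N)$, with

$$\sum_u(z_u-\bar z)^2\le C\sum_{\{u,v\}\in\Gamma}(z_u-z_v)^2\qquad(z\in\mathbb R^N), \tag{2}$$

where $\bar z$ is the mean. This follows from [8] and the discrete Cheeger inequality.

*Definition 2.2:* For integers $\ell\ge1$ and $m\ge48\ell$, let $\mathcal G_{m,\ell}$ be an $m$-vertex graph obtained from such a $\Gamma$ by replacing each edge by a path with between $8\ell$ and $16\ell$ edges.

Such a graph exists. A given $N$ yields every order from $N(12\ell-\frac12)$ to $N(24\ell-\frac12)$, and these ranges overlap for consecutive even $N$.

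### B. Convex Theory

For a differentiable $\sigma$-strongly convex function $\phi$ on $\mathbb R^n$, write $B(x,z)=\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle$.

*Assumption 2.2:* The set $X$ is closed and convex, each $f_i$ is convex, and (1) has a minimizer $x^*$. At every point of $X$, the stochastic subgradients are conditionally unbiased and have norm at most $G$.

We use a common set because the step bound in [1, Lemma 3.2] needs each iterate to remain in its agent's own set. Averaging does not ensure this when the sets differ.

## III. Distributed Algorithm and Main Results

**Algorithm 1** Distributed stochastic mirror descent [1]

**Input:** step-size $\eta>0$ and points $x_i^1\in X$.

**For** $k=1,2,\dots$, agent $i$ draws a stochastic subgradient $d_i^k$ of $f_i$ at $x_i^k$ and computes
$$v_i^k=\arg\min_{v\in X}\Big\{\langle v,d_i^k\rangle+\tfrac1\eta B(v,x_i^k)\Big\},\qquad x_i^{k+1}=\sum_jw_{ij}^kv_j^k .$$

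We first bound $\tau$ from below, then from above, and finally return to Algorithm 1.

For a vertex set $S$, let $P_S$ be the orthogonal projection that replaces the entries in $S$ by their mean. If $S$ is connected, $P_S$ is a limit of products of gossip steps, a device also used in [9]. The next lemma is a form of Gao's union bound for projections [10], extended to allow relabeling.

*Lemma 3.1:* Suppose $u^r$ arises from $u^{r-1}$ by permuting the entries in $S_r$, for $r=1,\dots,s$. Define the *cost* $K=\sum_r\|(I-P_{S_r})u^{r-1}\|^2$. Then
$$V(u^0)-V(P_{S_s}\cdots P_{S_1}u^0)\le4K .$$

*Proof:* Let $x^0=u^0$ and $x^r=P_{S_r}x^{r-1}$. The left side equals
$$D=\|x^0\|^2-\|x^s\|^2=\sum_r\|(I-P_{S_r})x^{r-1}\|^2 .$$
Since $x^r$ is constant on $S_r$,
$$\langle x^r,u^r\rangle=\langle x^r,u^{r-1}\rangle=\langle x^{r-1},u^{r-1}\rangle-\langle(I-P_{S_r})x^{r-1},(I-P_{S_r})u^{r-1}\rangle .$$
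Summation and the Cauchy–Schwarz inequality give
$$\|u^0\|^2-\sqrt{DK}\le\langle x^s,u^s\rangle\le\tfrac12(\|x^s\|^2+\|u^s\|^2)=\|u^0\|^2-D/2 .$$
Hence $D\le4K$. ■

For a graph of diameter $\delta$, define

$$\theta=\max\Big\{\frac m\delta,\frac{\delta^2}{\ln^2m}\Big\}\ \ge\ \Big(\frac m\delta\Big)^{2/3}\Big(\frac{\delta^2}{\ln^2m}\Big)^{1/3}=\Big(\frac m{\ln m}\Big)^{2/3}. \tag{3}$$

*Lemma 3.2:* There are connected sets $S_1,\dots,S_s$ and vectors as in Lemma 3.1 such that every edge lies inside some $S_r$, and
$$s\le m^2,\qquad \sum_r|S_r|^3\le Cm^3,\qquad V(u^0)>0,\qquad K\le CV(u^0)/\theta .$$

*Proof:* We give one construction for each term of $\theta$.

*First construction.* The idea is to carry one block of agents gradually through the values of the other blocks, so that each link is used while its endpoints nearly agree.

Number the vertices $1,\dots,m$ in depth-first preorder of a rooted spanning tree of depth at most $\delta$. Cut this order into $N=\lceil m/\delta\rceil\ge2$ blocks $Z_1,\dots,Z_N$ of size $\delta$, the last possibly smaller. Let $A_j$ consist of $Z_j$ and all its ancestors. Then $A_j$ is connected and contains the root.

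Subtrees are intervals of the order. So the subtree of any vertex of $A_j\setminus Z_j$ contains both the first vertex of $Z_j$ and the last vertex of $Z_{j-1}$. Therefore
$$|A_j|\le2\delta,\qquad A_j\subseteq A_{j-1}\cup Z_j .$$

For $a\le j$, call a labeling by $1,\dots,m$ *$(a,j)$-good* if every vertex after $Z_j$ carries its own number, and $A_a\cup A_j$ carries the largest of the remaining labels. The labeling $u_i^0=i$ is $(1,1)$-good.

In an $(a,j)$-good labeling with $j<N$, the set
$$S=A_a\cup A_j\cup Z_{j+1}=A_a\cup A_j\cup A_{j+1}$$
is connected and carries at most $5\delta$ consecutive labels. A permutation within $S$ can make the labeling $(a,j+1)$-good, or alternatively $(j+1,j+1)$-good. Such a move costs at most $(5\delta)^3$, and so does its reversal.

For $a=1,\dots,N-1$, move from $(a,a)$ to $(a,N)$, undo these moves, and then move to $(a+1,a+1)$. This takes fewer than $N^2$ moves, and any two blocks lie together in one of the sets used. Moreover,
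$$K\le\sum_r|S_r|^3\le Cm^2\delta,\qquad V(u^0)=m(m^2-1)/12 .$$
Thus $K\le CV(u^0)\delta/m$.

*Second construction.* This adapts the diameter bound of Alon and Milman [11]. Let $\rho=\lfloor(\delta-1)/2\rfloor$. If $\rho<\ln m$, then $\theta\le Cm/\delta$ and the first construction suffices. Otherwise put $\alpha=(\ln m)/\rho$. There are two disjoint balls of radius $\rho$, so one of them, centered at $o$, has at most $m/2$ vertices. Define
$$u_i^0=\big(e^{\alpha(\rho-\operatorname{dist}(o,i))}-1\big)_+ .$$
Then $u_o^0=m-1$ and $V(u^0)\ge\|u^0\|^2/2$.

As sets, take the components of the subgraphs induced by two consecutive distance layers around $o$, with no relabeling. They contain all edges and have total size at most $2m$. Bound the cost of each set by the squared deviations from the value on the outer layer. This gives
$$K\le\alpha^2\sum_i(u_i^0+1)^2\le6\alpha^2\|u^0\|^2\le CV(u^0)\frac{\ln^2m}{\delta^2}.\qquad\blacksquare$$

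*Theorem 3.1 (Lower bound):* There is an absolute constant $C_0$ such that, if $\kappa\ge C_0m^3\ln m$, every connected graph satisfies $\tau(\mathcal G)\ge\theta/C$. The bound holds using gossip steps only.

*Proof:* The edges inside $S_r$ split into at most $|S_r|$ matchings. By Lemma 2.1, $C|S_r|^2\ln m$ passes through these matchings approximate $P_{S_r}$ within $m^{-5}$ in norm.

Concatenating these passes gives a product $M$ of $L\le Cm^3\ln m$ gossip steps that uses every edge. All factors have norm at most one, so $M$ is within $m^{-3}$ of $P_{S_s}\cdots P_{S_1}$. Since $\theta\le3m^2$, Lemmas 3.1 and 3.2 yield

$$\mu:=\|M-\Pi\|^2\ge1-C/\theta . \tag{4}$$

Choose $C_0$ so that $\kappa\ge32L$. Pad the sequence to length $\kappa$ with identity matrices and repeat it periodically. It satisfies Assumption 2.1, so $\tau\ge1/(1-\mu)$. ■

We now turn to the upper bound on $\mathcal G_{m,\ell}$. Fix one window and a scalar trajectory $x^{t+1}=W(t)x^t$, $0\le t<\kappa$. Put
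$$D=V(x^0)-V(x^\kappa)=\|x^0\|^2-\|x^\kappa\|^2 .$$
An *event* is a pair $(t,\{i,j\})$ with $\{i,j\}$ active at step $t$.

The loss at step $t$ is $\sum_i\sum_jw_{ij}^t(x_j^t-x_i^{t+1})^2$. Row $i$ contributes at least $c(x_i^t-x_j^t)^2/2$ for any one active neighbor $j$. Degrees are at most three, so

$$\sum_{\text{events}}(x_i^t-x_j^t)^2\le3D/c . \tag{5}$$

Let $f$ be a nondecreasing function and put $y_i^t=f(x_i^t)$. Then $y_i^{t+1}$ lies in the convex hull of $y_i^t$ and the values $y_j^t$ of the active neighbors of $i$. We call this the *hull property*. Set $\xi^t=y^{t+1}-W(t)y^t$ and
$$Q=\sum_{\text{events}}(y_i^t-y_j^t)^2,\qquad R=\sum_{\text{events}}|y_i^t-y_j^t|,\qquad E=\sum_{t,i}|\xi_i^t| .$$
A subscript restricts these sums to the edges or vertices of a subgraph. We write $\operatorname{osc}$ for maximum minus minimum.

The following lemma is a local version of the first-crossing argument in [2].

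*Lemma 3.3:* Let a vertex set $Z$ be connected by edges inside $Z$ that are active before time $s$. Let $\partial\subseteq Z$ contain every vertex of $Z$ that has an active edge leaving $Z$ before time $s$. Then
$$\operatorname*{osc}_{i\in Z}y_i^0\le\sum_{v\in\partial}\operatorname*{osc}_{t\le s}y_v^t+\sqrt{|Z|Q_Z}.$$

*Proof:* From $[\min_Zy^0,\max_Zy^0]$, remove the initial values of $Z$ and, for each $v\in\partial$, the convex hull of $\{y_v^t:t\le s\}$. Fewer than $|Z|$ open intervals remain.

Each remaining interval divides $Z$ into a nonempty lower class and a nonempty upper class. Until an active edge joins the classes, all vertices stay on their own side of the interval. This holds on $\partial$ by construction, and elsewhere by the hull property. The first event joining the classes therefore spans the whole interval.

So fewer than $|Z|$ events cover all the remaining intervals. By the Cauchy–Schwarz inequality, their total length is at most $\sqrt{|Z|Q_Z}$. ■

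On each path $P$ of Definition 2.2, choose a *marker* vertex at least $4\ell$ edges from both ends. The next lemma shows that markers are expensive to move. Its essential feature is the factor $\ell^{-2}$.

*Lemma 3.4:* The marker $v$ of $P$ satisfies
$$\operatorname*{osc}_{t\le\kappa}y_v^t\le C\varepsilon_P,\qquad \varepsilon_P:=\sqrt{\ell Q_P}+R_P/\ell^2+E_P .$$

*Proof:* Number the path by consecutive integers with $v=0$. Let edge $e$ join $e$ and $e+1$, with weight $w_e$ at the current step, and put $g_e^t=y_{e+1}^t-y_e^t$. For $|e|<3\ell$, symmetry of the weights gives
$$g_e^{t+1}=(1-2w_e)g_e^t+w_{e-1}g_{e-1}^t+w_{e+1}g_{e+1}^t+\xi_{e+1}^t-\xi_e^t .$$
The three coefficients of $g^t$ are nonnegative, because $w_e\le1/2$.

By rescaling a smooth cutoff, choose $\psi_e\in[0,1]$ equal to $1$ for $|e|\le2\ell$ and to $0$ for $|e|\ge3\ell$, with second differences at most $C/\ell^2$. Let $\mathcal A_t$ be the set of edges of $P$ active before time $t$, and define
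$$\Psi_t=\sum_{e\in\mathcal A_t}\psi_e|g_e^t| .$$
Every edge active at step $t$ belongs to $\mathcal A_{t+1}$. Hence
$$\Psi_{t+1}\le\Psi_t+\sum_{e\in\mathcal A_{t+1}\setminus\mathcal A_t}\psi_e|g_e^t|+\sum_ew_e|g_e^t|(\psi_{e-1}-2\psi_e+\psi_{e+1})+2\sum_{i\in P}|\xi_i^t| .$$
Over the whole window, the first sum involves at most $6\ell$ events. As $\Psi_0=0$, we get

$$\Psi_t\le\sqrt{6\ell Q_P}+CR_P/\ell^2+2E_P\le C\varepsilon_P . \tag{6}$$

Let $t_*$ be the first time at which $\mathcal A_t$ connects $0$ to $2\ell$ or to $-2\ell$. Assume the former, the other case being symmetric.

Up to time $t_*-1$, the component of $0$ in $\mathcal A_{t_*-1}$ is isolated and has fewer than $4\ell$ vertices. Lemma 3.3 with $\partial=\emptyset$ and the hull property confine $y_0^t$ to an interval of length $\sqrt{4\ell Q_P}$ during this time. The next step changes $y_0^t$ by at most $\sqrt{Q_P}$.

For $t\ge t_*$, (6) shows that $y_0^t$ is within $C\varepsilon_P$ of the weighted mean
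$$b_t=\sum_i\pi_iy_i^t,\qquad \pi_i=(\ell-|i-\ell|)_+/\ell^2 .$$
This mean satisfies
$$b_{t+1}-b_t=\sum_ew_eg_e^t(\pi_e-\pi_{e+1})+\sum_i\pi_i\xi_i^t .$$
Its total variation is therefore at most $R_P/\ell^2+E_P$. Adding the bounds for the three periods proves the claim. ■

It remains to control $R$. Define
$$U_t(z)=\sum_i(x_i^t-z)_+,\qquad H=U_0-U_\kappa .$$
Double stochasticity gives $U_t-U_{t+1}=\sum_ih_{t,i}$, where

$$\begin{aligned}h_{t,i}(z)&=\sum_jw_{ij}^t(x_j^t-z)_+-(x_i^{t+1}-z)_+\\&=\min\Big\{\sum_jw_{ij}^t(x_j^t-z)_+,\ \sum_jw_{ij}^t(z-x_j^t)_+\Big\}\ge0 .\end{aligned} \tag{7}$$

Thus $H$ is nonnegative, piecewise linear and compactly supported, and $\int H=D/2$. Let $r(z)$ count the events whose two $x$-values lie strictly on opposite sides of $z$. We bound $r$ through sums of the largest entries, a standard Lyapunov device [12].

*Lemma 3.5:* For every $\lambda>0$, $\displaystyle\int_{\{H\le\lambda\}}r(z)\,dz\le6m\lambda/c$.

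*Proof:* Put $A=\{H\le\lambda\}$ and fix $1\le k<m$. At time $t$, let $s_t$ be the sum of the $k$ largest values, and let $J_t$ be the open interval between the $k$th and $(k+1)$th largest. Let $\rho_t$ count the vertices with an active edge spanning $J_t$, with $\rho_t=0$ if $J_t$ is empty. At most $3\rho_t/2$ active edges span a nonempty $J_t$. Summing over $k$, it suffices to prove

$$\sum_t\rho_t|A\cap J_t|\le4\lambda/c . \tag{8}$$

Let $S$ and $S'$ hold the $k$ largest values at times $t$ and $t+1$, and put $p_j=\sum_{i\in S'}w_{ij}^t$. Since $\sum_jp_j=k$, we have $\sum_{j\in S}(1-p_j)=\sum_{j\notin S}p_j=:\nu$.

The number $2\nu$ is the total weight $w_{ij}^t$ of the pairs for which exactly one of $i\in S'$ and $j\in S$ holds. Each of the $\rho_t$ counted rows has an entry of at least $c$ in $S$ and another outside $S$. Hence $2\nu\ge c\rho_t$, and
$$s_t-s_{t+1}=\sum_{j\in S}(1-p_j)x_j^t-\sum_{j\notin S}p_jx_j^t\ge\nu|J_t|\ge\tfrac c2\rho_t|J_t| .$$

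If no $J_t$ meets $A$, then (8) is trivial. Otherwise let $t_*$ be the last step at which one does, and take $z\in A\cap J_{t_*}$. Then $s_0\le U_0(z)+kz$ and $s_{t_*}=U_{t_*}(z)+kz$. So $s_0-s_{t_*}\le H(z)\le\lambda$, and the steps before $t_*$ contribute at most $2\lambda/c$ to (8).

For every $z\in A\cap J_{t_*}$, (7) gives $\lambda\ge c\rho_{t_*}\operatorname{dist}(z,\partial J_{t_*})$. Hence step $t_*$ also contributes at most $2\lambda/c$. ■

*Theorem 3.2 (Upper bound):* Under Assumption 2.1, for every $\kappa$,
$$\tau(\mathcal G_{m,\ell})\le\frac Cc\Big(\ell^2+\min\Big\{\frac m\ell,\frac\kappa{\ell^2}\Big\}\Big).$$

*Proof:* For a vertex $u$ of $\Gamma$, let $Y_u$ consist of $u$ and its three paths up to and including their markers. Then $|Y_u|\le37\ell$. Put $o_u=\operatorname{osc}_{Y_u}y^0$. Lemma 3.3, with $\partial$ the three markers, and Lemma 3.4 give
$$o_u\le C\sum_{P\ni u}\varepsilon_P .$$
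If $u$ and $v$ are adjacent in $\Gamma$, then $Y_u$ and $Y_v$ share a marker, so $|y_u^0-y_v^0|\le o_u+o_v$. The sets $Y_u$ cover the graph, so (2) implies

$$V(y^0)\le C\ell\sum_uo_u^2 . \tag{9}$$

*The bound involving $\kappa$.* Take $f(z)=z$. Then $E=0$ and $R_P^2\le16\ell\kappa Q_P$. Now (9) and (5) give $V(x^0)\le C(\ell^2+\kappa/\ell^2)D/c$.

*The bound free of $\kappa$.* If $0\le o\le a$ and $o\le p+q$ with $p,q\ge0$, then $o^2\le4p^2+2aq$. So whenever $f$ takes values in $[0,a]$, (9) yields

$$V(y^0)\le C\big(\ell^2Q+aR/\ell+a\ell E\big). \tag{10}$$

We apply (10) by dyadic truncation, in the manner of [13], skipping the levels at which $H$ is large. Shift the trajectory so that $0$ is a median of $x^0$, and put $n_t(z)=\#\{i:x_i^t>z\}$. For $a=2^j$, $j\in\mathbb Z$, define
$$D_a=\int_a^{2a}H,\qquad \lambda=4D_a/a,\qquad K_a=n_0(a)+n_\kappa(a).$$
If $D_a=0$, replace it by a positive number, keeping $\sum_aD_a\le D$. This is possible because $D>0$ for nonconstant $x^0$, by Lemma 2.1. Take $f(z)=\int_{-\infty}^z\omega$, where
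$$\omega(z)=\min\Big\{1,\ \big(2-H(z)/\lambda\big)_+,\ \tfrac4a\operatorname{dist}\big(z,\mathbb R\setminus[a,2a]\big)\Big\}.$$
Denote the corresponding sums by $Q_a,R_a,E_a$.

The set $\{H>\lambda\}\cap[a,2a]$ has measure at most $a/4$, so $f(2a)\ge a/4$. At least half of the entries of $y^0$ vanish. Therefore

$$V(y^0)\ge a^2n_0(2a)/32 . \tag{11}$$

Lemma 3.5 gives

$$R_a=\int\omega r\le12m\lambda/c=48mD_a/(ca). \tag{12}$$

To bound $E_a$, write $f(x)=\int\omega'(z)(x-z)_+\,dz$. Then $\xi_i^t=-\int\omega'h_{t,i}$, so
$$E_a\le\int|\omega'|H\le\frac{4D_a}a+2\int_{[a,2a]\cap\{H<2\lambda\}}|H'| .$$
Let $\tilde H=\min\{H,2\lambda\}$. Since $H'=n_\kappa-n_0$ almost everywhere,
$$\int_a^\infty(H')^2\mathbf 1_{\{H<2\lambda\}}=\int_a^\infty\tilde H'(n_\kappa-n_0)\le2\lambda K_a .$$
The last step holds because each entry $x>a$ of $x^0$ or $x^\kappa$ contributes $\pm(\tilde H(x)-\tilde H(a))$. By the Cauchy–Schwarz inequality,

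$$E_a\le4D_a/a+6\sqrt{D_aK_a}. \tag{13}$$

Substituting (11)–(13) into (10), we obtain

$$a^2n_0(2a)\le C\Big(\ell^2Q_a+\Big(\frac m{c\ell}+\ell\Big)D_a+\ell\sqrt{D_a\,a^2K_a}\Big). \tag{14}$$

The intervals $(a,2a)$ are disjoint and $0\le\omega\le1$, so (5) gives $\sum_aQ_a\le3D/c$. Let $p=\|(x^0)_+\|$. Jensen's inequality gives $\|(x^\kappa)_+\|\le p$. Summing over dyadic $a$ for each entry, we find
$$\sum_aa^2n_0(2a)\ge p^2/16,\qquad \sum_aa^2K_a\le3p^2 .$$
Summing (14) therefore yields
$$p^2\le C(\ell^2+m/\ell)D/c+C\ell p\sqrt D ,$$
and hence $p^2\le C(\ell^2+m/\ell)D/c$. The same argument applies to the trajectory $-x^t$. Since $V(x^0)\le\|x^0\|^2$, the proof is complete. ■

*Corollary 3.1 (Optimal exponent):* For $\kappa\ge C_0m^3\ln m$, the minimum over connected $m$-vertex graphs satisfies
$$\frac1C\Big(\frac m{\ln m}\Big)^{2/3}\le\min_{\mathcal G}\tau(\mathcal G)\le\frac Cc\,m^{2/3}.$$
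One graph of maximum degree at most three satisfies the upper bound for all $\kappa$. If the graph may depend on $\kappa$, the upper bound improves to $(C/c)\min\{m^{2/3},\sqrt\kappa\}$ for all $\kappa$.

*Proof:* The lower bound follows from (3) and Theorem 3.1. For the upper bounds, apply Theorem 3.2 with $\ell=\lfloor m^{1/3}\rfloor$ or $\ell=\lfloor\min\{m^{1/3},\kappa^{1/4}\}\rfloor$. The condition $m\ge48\ell$ holds for $m\ge333$. For smaller $m$, use a path and Lemma 2.1. ■

*Remark 3.1:* For $\kappa\ge C_0m^3\ln m$, Theorem 3.1 gives $\tau=\Omega(m)$ for the all-pairs network of [1], and $\tau=\Omega(m/\ln m)$ for hypercubes and bounded-degree expanders. The diameter of $\mathcal G_{m,\ell}$ lies between $4\ell$ and $C\ell\ln m$. So for fixed $c$ and such $\kappa$, Theorems 3.1 and 3.2 agree within $O(\ln^2m)$ for every $\ell$.

We now return to Algorithm 1. Define its steady-state disagreement and objective error, both normalized by $m$:
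$$\Delta=\max_j\limsup_{T\to\infty}\frac1{mT}\sum_{k=1}^T\sum_{i=1}^m\mathbb E\|x_i^k-x_j^k\|,$$
$$\mathcal E=\max_j\limsup_{T\to\infty}\frac1{mT}\sum_{k=1}^T\mathbb E\big[F(x_j^k)-F(x^*)\big].$$

*Theorem 3.3 (Disagreement and error):*

(a) Under Assumptions 2.1 and 2.2,
$$\Delta\le C\eta G\kappa\,\tau(\mathcal G)\ln m/\sigma .$$
If $B$ is also convex in its second argument, then $\mathcal E\le C\eta G^2\kappa\,\tau(\mathcal G)\ln m/\sigma$.

(b) For every connected graph and $\kappa\ge C_0m^3\ln m$, there is a deterministic instance satisfying both assumptions, with $X=\mathbb R$ and $\phi(x)=x^2/2$, such that for every $\eta>0$ and every initialization,
$$\Delta\ge\eta G\kappa\theta/C,\qquad \mathcal E\ge\eta G^2\kappa\theta/C .$$

*Proof:* (a) We follow the standard argument of [1], [14]. Optimality of the mirror step gives $\|v_i^k-x_i^k\|\le\eta G/\sigma$. A product $\Phi$ of $q$ consecutive weight matrices satisfies
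$$\sum_j|\Phi_{ij}-1/m|\le\min\big\{2,\ \sqrt m\,e^{-\lfloor q/\kappa\rfloor/(2\tau)}\big\}.$$
These bounds sum over $q$ to at most $C\kappa\tau\ln m$. Unrolling the iteration proves the bound on $\Delta$, because the contribution of the initial points tends to zero.

The mirror step also satisfies
$$\eta\langle d_i^k,x_i^k-x^*\rangle\le B(x^*,x_i^k)-B(x^*,v_i^k)+\eta^2G^2/(2\sigma).$$
Convexity in the second argument gives $\sum_iB(x^*,x_i^{k+1})\le\sum_iB(x^*,v_i^k)$. Take expectations and telescope. Since each $f_i$ is $G$-Lipschitz on $X$, we get $\mathcal E\le\eta G^2/(2\sigma)+G\Delta$.

(b) Take $M$, $L$ and $\mu$ from the proof of Theorem 3.1. In each period of length $\kappa$, perform the steps of $M$, then the same steps in reverse order, and then identity steps. The first $2L\le\kappa/16$ steps have product $M^\top M$. This matrix has an eigenvector $u\perp\mathbf 1$ with eigenvalue $\mu<1$.

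Let $s_i=\operatorname{sign}u_i$, let $\bar s$ be the mean of the $s_i$, and define
$$f_i(x)=-\frac G4(s_i-\bar s)x+\frac G{32}|x| .$$
All subgradients are bounded by $G$, and $F(x)=mG|x|/32$.

Write $x^k$ for the vector of iterates, and suppose a period starts at time $k$. Consider $\langle u,x^{k+q}\rangle$ for $\kappa/2\le q\le\kappa$. The subgradients of each of the first $2L$ steps contribute at least $-\eta G\|u\|_1$, since stochastic matrices do not increase the maximum norm. Each identity step contributes at least $\frac7{32}\eta G\|u\|_1$, and there are at least $7\kappa/16$ such steps. Therefore
$$\langle u,x^{k+q}\rangle\ge\mu\langle u,x^k\rangle+\eta G\kappa\|u\|_1/32 .$$

Iterate this with $q=\kappa$, and then apply it once with general $q$. Since $u\perp\mathbf 1$, at all times $t$ in the second half of a period and for every $z\in\mathbb R$,
$$\sum_j\frac{|u_j|}{\|u\|_1}|x_j^t-z|\ge\frac{\langle u,x^t\rangle}{\|u\|_1}\ge\frac{\eta G\kappa}{32(1-\mu)}-o(1)\qquad(t\to\infty).$$
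Taking $z=x_i^t$ and averaging over $i$ and $t$ bounds $\Delta$. Taking $z=0$ bounds $\mathcal E$. Both claims now follow from (4). ■

## IV. Conclusions

For symmetric link weights in $[c,1/2]$, fixed $c$, and windows of length at least $C_0m^3\ln m$, the best topology has a worst-case time constant of $m^{2/3+o(1)}$ windows. A subdivided expander attains this order, while the complete graph and ordinary expanders do not. With a common constraint set, a common step-size and $\sigma=1$, the best worst-case disagreement of mirror descent is accordingly $\eta G\kappa\,m^{2/3+o(1)}$.

Three questions are not settled here. The two bounds in Corollary 3.1 differ by a factor $(\ln m)^{2/3}$. We have no matching lower bound for shorter windows. Finally, Lemma 3.4 uses both symmetry and the bound $1/2$ on link weights, so the upper bound is not claimed for general doubly stochastic matrices.

## References

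[1] Y. Wang, H. Zhou, and Y. Hong, "Stochastic mirror descent algorithm over distributed time-varying network," in *Proc. 23rd Int. Symp. Mathematical Theory of Networks and Systems*, 2018.

[2] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Automatic Control*, vol. 54, 2009. Numbering follows arXiv:0711.4179.

[3] J. Liu, S. Mou, A. S. Morse, B. D. O. Anderson, and C. Yu, "Deterministic gossiping," *Proc. IEEE*, vol. 99, 2011.

[4] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207, 2018.

[5] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[6] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, vol. 52, 2006.

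[7] A. Anshu, I. Arad, and T. Vidick, "Simple proof of the detectability lemma and spectral gap amplification," *Physical Review B*, vol. 93, 2016.

[8] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combinatorics*, vol. 9, 1988.

[9] J. P. Gollin et al., "Sharing tea on a graph," arXiv preprint, 2024.

[10] J. Gao, "Quantum union bounds for sequential projective measurements," *Physical Review A*, vol. 92, 2015.

[11] N. Alon and V. D. Milman, "$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators," *J. Combinatorial Theory, Series B*, vol. 38, 1985.

[12] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[13] D. Bakry, T. Coulhon, M. Ledoux, and L. Saloff-Coste, "Sobolev inequalities in disguise," *Indiana Univ. Mathematics J.*, vol. 44, 1995.

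[14] D. Yuan, Y. Hong, D. W. C. Ho, and G. Jiang, "Optimal distributed stochastic mirror descent for strongly convex optimization," arXiv:1610.04702, 2016.
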